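# How far beyond risk dominance can generalized reinforcement learning select the stag?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized reinforcement dynamic in two-population stag hunt games with a safe hare action and fixed aspiration levels. An equilibrium is *selected* if it attracts every interior state. Hare can be selected only when it is risk dominant. In asymmetric games, stag can be selected when it is risk dominated, by an arbitrarily large margin. With one aspiration level per population, we find the frontier of stag selection in closed form. With finitely many levels per population, we find it to second order as one population's risk becomes extreme. In that limit, dispersed aspirations strictly extend the frontier but leave its leading term unchanged.

*JEL classification:* C72, C73

*Keywords:* Generalized reinforcement dynamic; Stag hunt game; Risk dominance; Aspiration levels

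## 1. Introduction

This note asks how risky an efficient equilibrium can be if generalized reinforcement (GR) learning is to select it. Under GR learning (Lahkar and Seymour, 2014), an action becomes more likely when its payoff exceeds an aspiration level and less likely when it falls short. Lahkar (2017) applies the rule to a symmetric stag hunt played by one population with a common aspiration level. He gives conditions for global convergence to stag and for almost global convergence to hare. In each case the conditions imply that the selected equilibrium is risk dominant.

In the symmetric game, no choice of aspirations removes this restriction. We show that asymmetric games are different. Let $p$ and $q$ be the frequencies of stag among opponents at which agents in populations 1 and 2 are indifferent, and write $r=p/(1-p)$. Stag is risk dominant in the sense of Harsanyi and Selten (1988) if $p+q<1$, that is, if $r<(1-q)/q$. Throughout, aspirations are constant over time, and selection means convergence from every interior state.

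We obtain three results. Proposition 3.1 shows that hare can be selected exactly when it is risk dominant, and that stag cannot be selected when $p,q\ge 1/2$.

Proposition 3.2 is the main result. Suppose $q\ge1/2$ and each population has a single aspiration level. Then stag can be selected if $r<\rho(q)$ and cannot be selected if $r>\rho(q)$, where

$$
\rho(q)=\begin{cases}
2(1-q), & 1/2\le q\le 2/3,\\[2pt]
(2-q)^2/(4q), & 2/3\le q\le 2\sqrt2-2,\\[2pt]
\sqrt{1-q}, & 2\sqrt2-2\le q<1.
\end{cases}\tag{1}
$$

This frontier lies strictly beyond risk dominance for every $q>1/2$. At $q=0.99$, for instance, risk dominance requires $p<0.01$, while GR learning can select stag whenever $p<1/11$.

Proposition 3.3 allows any finite number of aspiration levels in each population. As $q\to1$, the frontier is then

$$
r=\sqrt{1-q}+\frac{1-\ln 2}{2}\,(1-q)+o(1-q).
$$

The square root in (1) is therefore a limit of the learning rule and is not caused by the assumption of common aspirations.

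Section 2 sets up the model, Section 3 proves the three propositions, and Section 4 relates them to earlier work.

## 2. The model

Agents from two continuum populations are randomly matched across populations. Action 1 is stag and action 2 is hare. As in Lahkar (2017), payoffs are measured net of aspiration and satisfy $u_{11}>u_{21}=u_{22}>u_{12}$. The payoff matrix of an agent in population 1 can then be written as

$$
\lambda_1\begin{pmatrix}1-a&-a\\ p-a&p-a\end{pmatrix},\qquad \lambda_1>0,\quad 0<p<1.
$$

We call $a$ her *aspiration*. Changing it shifts all her payoffs by a constant, which affects neither best replies nor risk dominance. Population 2 has corresponding parameters $\lambda_2,q,b$. The scales $\lambda_1,\lambda_2$ play no role in the results.

An *aspiration profile* divides population 1 into finitely many types with masses $\alpha_i>0$ and aspirations $a_i$, and population 2 into finitely many types with masses $\beta_j>0$ and aspirations $b_j$. Each population has mass one. Aspirations are *common* if each population has one type. The types play stag with probabilities $x_i$ and $y_j$, whose means are $X=\sum_i\alpha_ix_i$ and $Y=\sum_j\beta_jy_j$.

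Suppose an agent uses an action that has probability $\pi$ and receives the net payoff $n$. The GR rule changes $\pi$ at rate $n(1-\pi)$ if $n\ge0$, and at rate $n\pi$ if $n<0$. Taking expectations gives the GR dynamic

$$
\dot x_i=\lambda_1\,g_{p,a_i}(x_i,Y),\qquad \dot y_j=\lambda_2\,g_{q,b_j}(y_j,X),\tag{2}
$$

where, with $n^+=\max\{n,0\}$,

$$
g_{p,a}(x,Y)=x(1-x)(Y-p)+(1-2x)\Big\{x\big[Y(a-1)^++(1-Y)a^+\big]+(1-x)(a-p)^+\Big\}.\tag{3}
$$

The first term is the replicator dynamic. The second pulls $x$ towards $1/2$ at a rate equal to the expected shortfall from aspiration.

Stag is *selected* if every solution of (2) from an interior state converges to the state in which all coordinates equal 1. It *can be selected* if this holds for some aspiration profile. The same terms apply to hare, with 0 in place of 1.

All aspirations $a\le0$ give the same dynamic. If some aspiration exceeds 1, neither pure equilibrium is a rest point. We therefore take all aspirations to lie in $[0,1]$. Then

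$$
\partial g_{p,a}/\partial Y=x\big[(1-x)(1-a)+ax\big]\ge0,
$$

so (2) is a cooperative system (Smith, 1995). We use the following standard consequence. If all velocities are nonpositive at a state, the box of states coordinatewise below it is forward invariant, because the vector field does not point outward on any face. If all velocities are nonnegative, the same holds for the box above.

**Odds and responses.** Write $O(x)=x/(1-x)$ for the odds of $x$, and put $r=O(p)$ and $s=O(q)$. To avoid confusion, we use $\mathcal O(\cdot)$ for orders of magnitude. Define the *slope* of a type in population 1 by

$$
c=\frac{a}{1-\max\{a,p\}}\in[0,\infty].
$$

Thus $c\le r$ if and only if $a\le p$. For $a\ge p$, also put $\theta=(1-a)/a=1/c$ and $\omega=\sqrt{1-p-p\theta}$. For $w>0$, let

$$
h(w)=\begin{cases} r+c(w-1), & a\le p,\\[4pt] \dfrac{w^2-\omega^2}{\omega^2+\theta w}, & a\ge p.\end{cases}\tag{4}
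$$

With $w=O(x)$ and $z=O(Y)$, equation (3) becomes

$$
\frac{g_{p,a}(x,Y)}{(1-x)^2(1-Y)}=\big[z-h(w)\big]\times\begin{cases}(1-p)\,w, & a\le p,\\ a\,(\omega^2+\theta w), & a\ge p.\end{cases}
$$

So the velocity has the sign of $z-h(w)$. We have $h(1)=r$, and $h(w)/w\to c$ as $w\to\infty$. If $a>0$, then $h$ is strictly increasing and unbounded.

For $a>0$ and $Y<1$, define the *response* $\varphi(Y)$ to be the probability whose odds $w>0$ solve $h(w)=O(Y)$. Set $\varphi(Y)=0$ if there is no such solution, and set $\varphi(1)=1$. This function is continuous and nondecreasing, and $g_{p,a}(x,Y)>0$ for $0<x<\varphi(Y)$. For $a=0$, set $\varphi(Y)=0$ if $Y\le p$ and $\varphi(Y)=1$ otherwise. In all cases,

$$
g_{p,a}(x,Y)\le0\ \text{ for }x\ge\varphi(Y),\qquad \varphi(Y)<\tfrac12\ \text{ for }Y<p,\qquad \lim_{Y\uparrow1}\frac{1-\varphi(Y)}{1-Y}=c.\tag{5}
$$

The same definitions apply to population 2, with $q,b,s$ in place of $p,a,r$. Let $\Phi_1(Y)$ and $\Phi_2(X)$ be the mean responses of the two populations, and let $C_1$ and $C_2$ be their mean slopes. When a population has one type, we write $h_1$ or $h_2$ for its function (4).

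**Lemma 2.1.** *If stag is selected, then:*

*(a) $\Phi_2(X)\ge Y$ for all $X,Y\in(0,1)$ with $X>\Phi_1(Y)$;*

*(b) $\Phi_2(1/2)\ge p$;*

*(c) $C_1\le1/C_2$ whenever $C_2>0$, with the convention $1/\infty=0$.*

*Proof.* Suppose that $\Phi_1(Y)<X$ and $\Phi_2(X)<Y$. Put $x_i=\varphi_i(Y)+\kappa(1-\varphi_i(Y))$, with $\kappa\in(0,1)$ chosen so that the mean is $X$. Define $y_j$ in the same way, with mean $Y$. All these coordinates are positive, and by (5) all velocities are nonpositive at this state. The box below it is invariant, contains interior states and excludes the stag equilibrium. This proves (a).

For (b), take $X=1/2$ in (a) and let $Y\uparrow p$.

For (c), suppose that $1/C_2<\kappa<C_1$ for some $\kappa$, and set $X=1-\kappa(1-Y)$. For $Y$ close to 1, the limit in (5) gives $\Phi_1(Y)<X$ and $\Phi_2(X)<Y$. This contradicts (a). ∎

**Lemma 2.2.** *Suppose that all aspirations are positive and that $\Phi_1(\Phi_2(X))>X$ for every $X\in[0,1)$. Then stag is selected and is Lyapunov stable.*

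*Proof.* Take a solution from an interior state. Its coordinates remain positive. Let $\underline X$ and $\underline Y$ be the lower limits of its two means. Choose $Y'\in[0,\underline Y)$, or $Y'=0$ if $\underline Y=0$. Eventually $\dot x_i\ge\lambda_1g_{p,a_i}(x_i,Y')$, and so $\liminf x_i\ge\varphi_i(Y')$.

By continuity, $\underline X\ge\Phi_1(\underline Y)$. In the same way, $\underline Y\ge\Phi_2(\underline X)$. Hence $\underline X\ge\Phi_1(\Phi_2(\underline X))$, which forces $\underline X=\underline Y=1$.

For stability, take $X<1$ and consider the state $y_j=\varphi_j(X)$, $x_i=\varphi_i(\Phi_2(X))$. The mean of the $x_i$ exceeds $X$, so all velocities are nonnegative there. The boxes above these states are invariant neighborhoods of the stag equilibrium, and they shrink to it as $X\uparrow1$. ∎

## 3. Equilibrium selection

### 3.1. Where risk dominance binds

**Proposition 3.1.**

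*(i) If $p,q\ge1/2$, stag cannot be selected.*

*(ii) If $p+q<1$, stag can be selected with common aspirations.*

*(iii) Hare can be selected if and only if $p+q>1$. In that case common aspirations suffice.*

*Proof.* (i) By (3), $g_{p,a}(1/2,Y)=(Y-p)/4$ for every $a$. So the box $[0,1/2]\times\dots\times[0,1/2]$ is invariant.

(ii) Choose $a>p$ and $b>q$ with $a+b\le1$. The two slopes then satisfy $C_1C_2\le1$. By (4), $h_k(w)<C_kw$ for $w>0$. Hence the response of population $k$ to odds $z\ge0$ has odds greater than $z/C_k$, and Lemma 2.2 applies.

(iii) If hare is selected, it is a rest point, so $a_i\le p$ and $b_j\le q$ for all types. For $w\ge1$, (4) then gives $h(w)\le rw$ in population 1 and $h(w)\le sw$ in population 2. Suppose that $p+q\le1$, so that $rs\le1$. Give every type in population 1 the odds $u=\max\{1,s\}$, and every type in population 2 the odds $u/s$. All velocities are nonnegative at this interior state, so hare is not selected.

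Conversely, let $rs>1$ and take $a=p$ and $b=q$. Then $h_1(u)=ru$ and $h_2(v)=sv$. Each box $\{O(x)\le M,\ O(y)\le rM\}$ is invariant. Along an interior solution, the upper limits $\bar u,\bar v$ of the odds are therefore finite. The comparison used in Lemma 2.2, with the inequalities reversed, gives $\bar u\le\bar v/r$ and $\bar v\le\bar u/s$. Hence $\bar u=\bar v=0$. ∎

The identity used in (i) also applies to Lahkar's one-population model, where $Y$ is the population's own mean. If $p\ge1/2$, the set of states with all $x_i\le1/2$ is invariant. If $p\le1/2$, so is the set with all $x_i\ge1/2$. Thus no aspiration profile extends his results to a risk dominated equilibrium of the symmetric game.

### 3.2. The frontier under common aspirations

Since the populations can be relabeled, the remaining games are those with $p<1/2<q$ and $p+q\ge1$.

**Proposition 3.2.** *Let $q\ge1/2$ and let $\rho$ be given by (1). If $r<\rho(q)$, stag can be selected with common aspirations. If $r>\rho(q)$, it cannot be selected with common aspirations.*

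*Proof.* We first show that

$$
\rho(q)=\max_{0\le\theta\le1-q}\big\{\theta+\omega(\theta)\big\},\qquad \omega(\theta)=\sqrt{1-q-q\theta}.\tag{6}
$$

The maximand is concave. Its derivative vanishes where $\omega=q/2$, that is, at $\theta^*=(1-q-q^2/4)/q$. We have $\theta^*\ge1-q$ if and only if $q\le2/3$, and $\theta^*\le0$ if and only if $q\ge2\sqrt2-2$. Evaluating the maximand at $1-q$, $\theta^*$ and $0$ gives the three lines of (1). In particular,

$$
\rho(q)\ge2(1-q)\ge1/s>1-q.
$$

*Sufficiency.* Let $r<\rho(q)$. By Proposition 3.1(ii), we may assume that $r\ge1/s$. By (6), there are numbers $c$ and $\theta$ with

$$
0<c\le\theta\le1-q,\qquad r<c+\omega(\theta).\tag{7}
$$

Take $a=(1-p)c$ and $b=1/(1+\theta)$. Since $c<r$ and $\theta<1/s$, we have $a<p$ and $b>q$. Write $\omega=\omega(\theta)$, and note that $\omega\ge1-q\ge\theta$. For $u\ge0$,

$$
h_2(\omega+\theta u)=u\,\frac{2\omega\theta+\theta^2u}{\omega^2+\omega\theta+\theta^2u}\le u.
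$$

So population 2 responds to odds $u$ with odds $v\ge\omega+\theta u$. Population 1 responds to $v$ with odds at least

$$
1+\frac{v-r}{c}\ \ge\ u+\frac{c+\omega-r}{c}\ >\ u.
$$

Lemma 2.2 applies.

*Necessity.* Suppose that $r>\rho(q)$ and that common aspirations $a,b$ select stag. By Proposition 3.1(i), $r<1$.

If $b\le q$, then $h_2(v)\ge sv$ for $v\le1$. The response of population 2 to $X=1/2$ then has odds at most $1/s<r$, contrary to Lemma 2.1(b). So $b>q$. Let $\theta$ and $\omega=\omega(\theta)$ be the parameters of population 2.

Lemma 2.1(b) now says that $h_2(r)\le1$, or

$$
r^2\le2\omega^2+\theta r=2(1-q)-\theta(2q-r).
$$

Here $2q-r>0$. If $\theta\ge1-q$, it follows that $r^2\le(1-q)(2-2q+r)$, which factors as

$$
\big(r-2(1-q)\big)\big(r+1-q\big)\le0.
$$

This contradicts $r>\rho(q)\ge2(1-q)$. Hence $\theta<1-q$.

By Lemma 2.1(c), the slope of population 1 satisfies $c\le\theta<r$. So $a<p$, and $h_1$ is affine. By (6), $r-c>\rho(q)-\theta\ge\omega$. Choose $Y$ with $\omega<O(Y)<r-c$. Then $\Phi_1(Y)=0$. On the other hand, $\Phi_2(0)$ has odds $\omega$, so $\Phi_2(X)<Y$ for small $X>0$. This contradicts Lemma 2.1(a). ∎

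Formula (6) expresses a trade-off. Population 2, which bears the greater risk, is dissatisfied with hare. It therefore plays stag with odds $\omega$ even when no opponent does. Raising its aspiration increases $\omega$, but it also makes this population react more strongly to miscoordination near the stag equilibrium. Stability then forces the slope of population 1 below $\theta$. A population with slope $c$ begins to try stag only at odds $r-c$, so a lower slope makes it harder to recruit.

For an example, take the net payoffs

$$
U^1=\frac1{24}\begin{pmatrix}21&-3\\5&5\end{pmatrix},\qquad U^2=\frac1{24}\begin{pmatrix}4&-20\\-2&-2\end{pmatrix},
$$

where rows are the agent's own actions. Here $p=1/3$ and $q=3/4$, so hare is strictly risk dominant. But $r=1/2$, $c=3/16$, $\theta=1/5$ and $\omega=1/\sqrt{10}$ satisfy (7) with strict inequalities. Stag is therefore selected in this game and in all nearby stag hunts.

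The product of the deviation losses at hare, divided by the product at stag, equals $rs$. Along the frontier this ratio grows like $(1-q)^{-1/2}$. So the selected equilibrium can be risk dominated by an arbitrarily large factor.

### 3.3. Dispersed aspirations

The last step of the necessity argument used the fact that all of population 1 begins to try stag at the same point. With several types, a small group could move first and draw in the others. The next result measures how much this can achieve. Put $\varepsilon=1-q$ and $L=1-\ln2$.

**Proposition 3.3.**

*(i) There are absolute constants $B$ and $\varepsilon_0>0$ such that, if $\varepsilon<\varepsilon_0$ and stag is selected under any aspiration profile, then*

$$
r\le\sqrt\varepsilon+\tfrac L2\,\varepsilon+B\varepsilon^{3/2}.
$$

*(ii) Fix $\gamma<L/2$. For all sufficiently small $\varepsilon$, stag can be selected whenever $r\le\sqrt\varepsilon+\gamma\varepsilon$. One type in population 2 suffices.*

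Both parts rest on an area identity. By (4), a type in population 1 with slope $c\in(0,r]$ responds to odds $r-d$, where $0\le d\le r$, with probability

$$
K(c,d)=\begin{cases}\dfrac{c-d}{2c-d},&0\le d\le c,\\[4pt]0,&d\ge c.\end{cases}
$$

This function is homogeneous of degree zero. It is nonincreasing in $d$, is concave in $d$ on $[0,c]$, and satisfies

$$
\int_0^\infty K(c,d)\,\mathrm dd=Lc.\tag{8}
$$

Lemma 2.1(c) limits the mean slope, and hence limits the total area available for recruitment. Below, $F(v)=\Phi_1(v/(1+v))$ denotes the mean response of population 1 to odds $v$.

*Proof of (i).* Let $\varepsilon$ be small and suppose that stag is selected. We may assume that $r\ge\sqrt\varepsilon$. All implied constants are absolute.

*Step 1: the response of population 2.* For a type $j$ with slope $c_j$, put $\theta_j=\min\{1/c_j,1/s\}$. We claim that its response to odds $u\in[0,1]$ has odds $v_j$ with

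$$
v_j^2\le\varepsilon(1+u)-q\theta_j.\tag{9}
$$

If $b_j\le q$, then $v_j\le u/s$. The right side of (9) equals $\varepsilon u$, so (9) holds for small $\varepsilon$. If $b_j>q$, the equation $h(v_j)=u$ reads

$$
v_j^2=\varepsilon(1+u)-q\theta_j-\theta_ju(q-v_j).
$$

Since $h(q)\ge(q^2-\varepsilon)/\varepsilon\ge1$, we have $v_j\le q$, and (9) follows.

Let $V(u)$ be the odds of the mean response, and put $\sigma=q\sum_j\beta_j\theta_j$. Concavity of $v/(1+v)$ gives $V(u)\le\sum_j\beta_jv_j$. Therefore

$$
V(u)^2\le\varepsilon(1+u)-\sigma\qquad(0\le u\le1).\tag{10}
$$

Lemma 2.1(b) gives $r\le V(1)$. Hence $\Delta:=r^2+\sigma-\varepsilon$ satisfies $\sigma\le\Delta\le\varepsilon$, and $r\le\sqrt{2\varepsilon}$.

Let $m$ be the mass of types with $b_j>q$. From $\sqrt\varepsilon\le V(1)\le m\sqrt{2\varepsilon}+1/s$ we get $m\ge1/2$. The definition of $\sigma$ gives $1-m\le\sigma/\varepsilon$. Applying the Cauchy–Schwarz inequality to the types with $b_j>q$ gives $C_2\ge qm^2/\sigma$, which is read as $\infty$ if $\sigma=0$. By Lemma 2.1(c),

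$$
C_1\le\frac{\sigma}{qm^2}.\tag{11}
$$

*Step 2: the area required of population 1.* Let $0<v<r$, so that $F(v)<1/2$. For $F(v)<X\le1/2$, Lemma 2.1(a) and (10) give $v^2+\sigma\le\varepsilon/(1-X)$. Letting $X\downarrow F(v)$, we obtain

$$
F(v)\ \ge\ \Big(1-\frac{\varepsilon}{v^2+\sigma}\Big)^+\ \ge\ \frac{\big(\Delta-(r^2-v^2)\big)^+}{\varepsilon+\Delta}.
$$

Integrate over $(r/2,r)$, changing the variable to $r^2-v^2$ and using $v\le r$. This yields

$$
\int_{r/2}^rF(v)\,\mathrm dv\ \ge\ \frac{\min\{\Delta,\,3r^2/4\}^2}{4r(\varepsilon+\Delta)}.
$$

*Step 3: the area available.* Consider the integral over $(r/2,r)$ of the response of a type with slope $c$. If $c=0$, it is zero. If $0<c\le r$, it is at most $Lc$ by (8). If $c>r$, it is at most $r/4\le Lc$, because the response is below $1/2$ and $L>1/4$. So the integral of $F$ is at most $LC_1$. With (11), this gives

$$
\min\{\Delta,\,3r^2/4\}^2\le\frac{4Lr(\varepsilon+\Delta)}{qm^2}\,\sigma.\tag{12}
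$$

Since $\Delta\le\varepsilon\le r^2$, the minimum is at least $3\Delta/4$. Using $\sigma\le\Delta$, $m\ge1/2$ and $r\le\sqrt{2\varepsilon}$ in (12), we find that $\Delta=\mathcal O(\varepsilon^{3/2})$.

It follows that the minimum in (12) equals $\Delta$, that $r=\sqrt\varepsilon\,(1+\mathcal O(\sqrt\varepsilon))$, and that $m=1-\mathcal O(\sqrt\varepsilon)$. So (12) becomes $\Delta^2\le4A\sigma$, with $A=L\varepsilon^{3/2}(1+\mathcal O(\sqrt\varepsilon))$. Consequently,

$$
r^2-\varepsilon=\Delta-\sigma\le\Delta-\frac{\Delta^2}{4A}\le A.
$$

Dividing by $r+\sqrt\varepsilon\ge2\sqrt\varepsilon$ proves (i). ∎

*Proof of (ii).* Proposition 3.2 covers $r<\sqrt\varepsilon$. So let $\gamma\ge0$ and $\sqrt\varepsilon\le r\le\sqrt\varepsilon+\gamma\varepsilon$. Fix $D$ with $\gamma+L/2<D<L$, and fix an integer $N$ with $(1+2/N)D^2<L^2$. The estimates below are uniform in $r$.

*Step 1: a mixture that wastes little area.* Put $\zeta_k=kD/N$ for $0\le k\le N$, and put $\ell(d)=2(D-d)$. We construct weights $\nu_1,\dots,\nu_N\ge0$ such that

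$$
W(d)=\sum_{k=1}^N\nu_kK(\zeta_k,d)
$$

agrees with $\ell$ at every $\zeta_k$.

Choose $\nu_N>0$ to obtain agreement at $\zeta_{N-1}$. Agreement at $\zeta_N$ is automatic. Suppose that $\nu_N,\dots,\nu_{k+1}$ have been chosen, where $k\ge1$. Their partial sum is concave on $[0,\zeta_{k+1}]$ and agrees with $\ell$ at $\zeta_k$ and $\zeta_{k+1}$. It is therefore at most $\ell$ at $\zeta_{k-1}$. So some $\nu_k\ge0$ gives agreement at $\zeta_{k-1}$, and the new term vanishes for $d\ge\zeta_k$.

On each interval $[\zeta_{k-1},\zeta_k]$, the function $W$ is concave and nonincreasing. Hence

$$
\ell\le W\le\ell+2D/N\quad\text{on }[0,D].
$$

Integrating the upper bound and using (8), we obtain

$$
\sum_k\nu_k\zeta_k\le(1+2/N)D^2/L<L.\tag{13}
$$

*Step 2: the aspiration profile.* Give population 2 the aspiration $b=1/(1+\theta)$, where $\theta=L\varepsilon^{3/2}$. Then $b>q$, and

$$
\omega=\sqrt{\varepsilon-q\theta}=\sqrt\varepsilon-\tfrac L2\,\varepsilon+\mathcal O(\varepsilon^{3/2}).
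$$

In population 1, give mass $\nu_k\sqrt\varepsilon$ the slope $\varepsilon\zeta_k$, omitting any zero weights. Give the remaining mass the slope $\varepsilon^2$. For small $\varepsilon$, the masses are admissible and all slopes lie in $(0,r)$. By (13), $C_1\le\theta$.

Population 2 responds to any $X<1$ with odds $v\ge\omega$ satisfying $h_2(v)=O(X)$. By Lemma 2.2, it is enough to prove that

$$
F(v)>\frac{h_2(v)}{1+h_2(v)}\qquad\text{for all }v\ge\omega.\tag{14}
$$

*Step 3: the range $\omega\le v\le r$.* Write $v=r-\varepsilon d$. Then

$$
0\le d\le D_\varepsilon:=(r-\omega)/\varepsilon\le\gamma+L/2+\mathcal O(\sqrt\varepsilon).
$$

So $D-D_\varepsilon$ is bounded below by a positive constant. For small $\varepsilon$,

$$
h_2(v)\le\frac{2r(v-\omega)}{\omega^2}=2\sqrt\varepsilon\,\big(1+\mathcal O(\sqrt\varepsilon)\big)(D_\varepsilon-d)<2\sqrt\varepsilon\,(D-d)\le\sqrt\varepsilon\,W(d)\le F(v).
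$$

This implies (14).

*Step 4: the range $v>r$.* Here $F(v)>1/2$, so (14) holds if $h_2(v)\le1$. If $h_2(v)>1$, then $v>\sqrt2\,\omega$, and so $v-r\ge v/4$ for small $\varepsilon$. By (4),

$$
1-F(v)=\sum_i\frac{\alpha_ic_i}{2c_i+v-r}\le\frac{\theta}{v-r},\qquad \frac1{1+h_2(v)}=\frac{\omega^2+\theta v}{v(v+\theta)}.
$$

Thus (14) follows if $\theta v(v+\theta)<(\omega^2+\theta v)(v-r)$, which simplifies to

$$
\theta(\theta+r)\,v<\omega^2(v-r).
$$

The left side is $\mathcal O(\varepsilon^2)\,v$. The right side is at least $\omega^2v/4$, and $\omega^2\sim\varepsilon$. The inequality therefore holds for small $\varepsilon$. ∎

## 4. Discussion

The closest earlier work is Lahkar (2017), whose learning rule and payoff structure we retain. Proposition 3.1(ii) and the sufficiency part of Proposition 3.1(iii) are two-population counterparts of his results. The frontiers in Propositions 3.2 and 3.3 concern games that have no analogue in a symmetric model.

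Risk dominance is the criterion delivered in $2\times2$ games by global games (Carlsson and van Damme, 1993) and by adaptive play (Young, 1993). It is known that other methods can depart from it in asymmetric games. Zhang and Hofbauer (2016) show this for paths of quantal response equilibria. Leonardos and Piliouras (2020) show that changing the two players' exploration rates over time can lead Q-learning to either equilibrium when the indifference thresholds lie on opposite sides of $1/2$. The idea of letting a noisy player lead a more precise one is present in their work.

Those methods move a noise parameter along a path. Here the parameters stay fixed, and experimentation has to die out by itself as play approaches stag. That requirement is Lemma 2.1(c), and it determines the frontier. The departure from risk dominance is also one-sided, since it can favor only the efficient equilibrium.

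Deterministic selection with fixed parameters also arises under sampling best response dynamics (Sandholm, 2001; Oyama et al., 2015). Arigapudi et al. (2025) study those dynamics in two heterogeneous populations by composing the populations' response curves. Lemmas 2.1 and 2.2 adapt this familiar method to GR learning. Chasparis (2018) and Mohammadi et al. (2026) show how aspirations and risk attitudes, respectively, can favor the efficient equilibrium. Their criterion is stochastic stability, whereas ours is convergence of a deterministic dynamic.

Our results have three limitations. First, selection beyond risk dominance is from interior states: in our constructions population 1 is content with hare, so it never learns stag if it starts with probability exactly zero. Second, Proposition 3.2 makes no claim on the curve $r=\rho(q)$ itself. Third, the frontier for dispersed aspirations is determined only as $q\to1$. Its exact form at intermediate values of $q$ remains open.
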